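# The sharp relative deviation bound for a given complexity radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet (2003) bounded the relative deviation $\sup_f (Pf-P_nf)/\sqrt{Pf}$ of a class of $[0,b]$-valued functions by a multiple of $\sqrt{r^*}\log(eb/r^*)$ plus confidence terms, where $r^*$ is the complexity radius. Under weaker hypotheses, we prove that with probability at least $1-e^{-\varepsilon}$ this deviation is at most
$$\sqrt{r^*}+\sqrt{\frac{2b}{n}(\varepsilon+\log 3\Lambda)},\qquad \Lambda=1+\sqrt{\frac{nr^*}{b}}\,\log\frac b{r^*}.$$
A matching lower bound, valid for moderate deviations, shows that the constants $1$ and $\sqrt2$ and the order of $\Lambda$ are optimal. We also prove almost the same inequality for adaptively sampled data.

*Key words and phrases:* Relative deviations, complexity radius, concentration inequalities, lower bounds, martingales.

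## 1. Introduction

A function with small expected loss has small variance, so its empirical loss is an unusually accurate estimate. Relative deviation bounds express this for all functions in a class and all levels of the loss at once. Bousquet (2003) showed that such a bound follows from a single number, the complexity radius.

His bound loses a logarithmic factor. Later work replaced this factor by a constant, at the cost of an additive iterated logarithm, and this settled the order of magnitude. It left open what the best bound is, and in particular by how much the relative deviation can exceed the square root of the radius.

We answer this question up to a vanishing fraction of the natural unit $\sqrt{b/n}$. The classical example of intervals suggests that each doubling of the expected loss gives about one new opportunity for a large deviation. We show that a rich class can have many more, and that their number grows with the complexity. The exact price of uniformity over levels therefore contains the logarithm of the complexity as well as the iterated logarithm.

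We then drop independence. The law of each observation may be chosen from a given family in the light of the past. The bound keeps both of its sharp constants.

Section 2 fixes notation and Section 3 gives two concentration inequalities. Section 4 reviews earlier bounds. Section 5 states and discusses the main results, whose proofs are in the Appendix.

## 2. Preliminaries

### 2.1 *Notation and definitions*

Let $T_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent with law $P$. Write $P_nf=n^{-1}\sum_i f(T_i)$ and $R_nf=n^{-1}\sum_i\sigma_if(T_i)$, where the $\sigma_i$ are independent random signs. Classes of functions are countable, and an empty supremum is $0$. We write $G$ for a standard normal variable and $K$ for universal constants.

Let $0<r^*<b$. We use two conditions on a class $\mathcal F$.

**(A)** Every $f\in\mathcal F$ is non-negative and satisfies $P(f^2)\le bPf<\infty$.

**(B)** For all $r\in[r^*,b]$,
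$$\mathbb E\Big[\sup_{f\in\mathcal F:\,Pf\le r}(Pf-P_nf)_+\Big]\le\sqrt{rr^*}.$$

Bousquet assumes that $0\le f\le b$ and that
$$\mathbb E\Big[\sup_{f\in\mathcal F:\,Pf\le r}|Pf-P_nf|\Big]\le\phi(r),\tag{2.1}$$
where $\phi$ is non-negative and non-decreasing, $\phi(r)/\sqrt r$ is non-increasing, and $r^*$ is the largest solution of $\phi(r)=r$. These hypotheses imply (A) and (B). By symmetrization, (2.1) holds whenever $2\mathbb E\sup_{Pf\le r}|R_nf|\le\phi(r)$.

Our object of study is
$$V=\sup_{f\in\mathcal F:\,Pf>0}\frac{(Pf-P_nf)_+}{\sqrt{Pf}}.$$
Condition (A) gives $Pf\le b$, and functions with $Pf\le r^*$ contribute at most $\sqrt{r^*}$ to $V$. Throughout,
$$d=\frac{nr^*}{b},\qquad L=\log\frac b{r^*},\qquad \Lambda=1+\sqrt d\,L.$$

### 2.2 *Sequential sampling*

Fix a family $\mathcal P$ of laws on $\mathcal X\times\mathcal Y$. A *scheme* draws $\omega_1,\dots,\omega_n$ successively, in arbitrary measurable spaces, from probability kernels $\mu_i=\mu_i(\cdot\mid\omega_1,\dots,\omega_{i-1})$. It outputs observations $T_i=T_i(\omega_i)$. Let $Q_i$ be the image of $\mu_i$ under $T_i$, that is, the conditional law of the $i$-th observation. The scheme is *admissible* if $Q_i\in\mathcal P$ for every $i$ and every past.

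The role of $P$ is now played by the random measure $\bar P=n^{-1}\sum_iQ_i$. We define $\bar V$ as $V$, with $\bar P$ in place of $P$. The choice $\mathcal P=\{P\}$ gives back independent sampling.

## 3. Concentration inequalities for empirical processes

### 3.1 *Results*

The first result carries a Gaussian comparison of Pinelis (2016) from sums to suprema.

**Theorem 3.1.** *Let $\mathcal H$ be a non-empty class of non-negative functions with $P(h^2)\le v$, and let $Z=\sup_{h\in\mathcal H}(Ph-P_nh)$. Then for all real $t$,*
$$\mathbb E(Z-\mathbb EZ-t)_+^2\le\mathbb E\big(\sqrt{v/n}\,G-t\big)_+^2 .$$

The second concerns sequential sampling. For independent observations, inequalities of this type are due to Samson (2007).

**Theorem 3.2.** *Let $\mathcal F$ satisfy (A) for every law in $\mathcal P$. Fix $r>0$ and let $\mathcal F(r)=\{f\in\mathcal F\cup\{0\}:\bar Pf\le r\}$. Suppose that $\mathbb E\sup_{f\in\mathcal F(r)}(\bar Pf-P_nf)\le m$ for every admissible scheme. Then for every admissible scheme and all $\lambda>0$,*
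$$\mathbb E\exp\Big(n\sup_{f\in\mathcal F(r)}\Big[\lambda(\bar Pf-P_nf)-\frac{\lambda^2}2\bar P(f^2)\Big]\Big)\le e^{n\lambda m}.$$

### 3.2 *Consequences*

Neither result needs bounded functions, and in neither does the expected supremum enter the variance term.

Theorem 3.1 also retains the factor $1/u$ of the Gaussian tail, which exponential moments lose. Let $W=\sqrt{n/v}\,(Z-\mathbb EZ)$, $u>0$ and $t=u-3/u$. Since $e^{-z^2/2}\le e^{-u^2/2-u(z-u)}$ for all $z$,
$$\mathbb E(G-t)_+^2\le\frac{2e^3}{\sqrt{2\pi}\,u^3}e^{-u^2/2}.$$
Markov's inequality for $(W-t)_+^2$ then gives
$$\mathbb P\Big[W>u-\frac1u\Big]\le\frac{u^2}4\,\mathbb E(G-t)_+^2\le\frac{4.01}{u}e^{-u^2/2}.\tag{3.1}$$

## 4. Previous work

### 4.1 *Independent data*

Theorem 5.1 of Bousquet (2003) states that, under his hypotheses, with probability at least $1-e^{-\varepsilon}$,
$$V\le\inf_{\alpha>0}\Big((1+\alpha)\sqrt{r^*}\Big(1+\frac e2\log\frac{eb}{r^*}\Big)+\sqrt{\frac{2b\varepsilon}n}+\frac{(3+\alpha)\varepsilon\sqrt b}{3\alpha n}\Big).\tag{4.1}$$
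Bartlett *et al.* (2005) removed the logarithm from the comparison of $Pf$ with a fixed multiple of $P_nf$. Bounds of square-root form with an additive iterated logarithm appear in Bousquet (2002).

The closest work to ours is Giné and Koltchinskii (2006, Theorem 2.1 and Proposition 2.9). They cut a bounded class into slices of ratio $q\in(1,2]$ and apply Talagrand's inequality to each. Apart from a further Poisson-type term, this gives a bound of the form
$$V\le q\sqrt{r^*}+K\sqrt{\frac bn\Big(1+\varepsilon+\log\log_q\frac{qb}{r^*}\Big)}.\tag{4.2}$$
Letting $q$ approach $1$ improves the first term and enlarges the second. An iterated logarithm is already needed for intervals (Eicker (1979), Jaeschke (1979)). We know of no earlier result which decides whether the further cost of $q\to1$ is real, or which identifies the worst-case tail of $V$.

For classes of sets there are also bounds in terms of the shatter coefficient $S$. Portier (2026), refining the inequality of Vapnik and Chervonenkis, proves $\mathbb P[V>u/\sqrt n]\le\frac32S(2n)e^{-u^2/4}$. This measure of size is neither localized nor distribution dependent.

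### 4.2 *Dependent data*

Rakhlin and Sridharan (2017) showed that an expectation bound which holds for all martingales can be amplified into a tail bound. We use this idea. Their proofs go through symmetrization and regret inequalities, and give function-dependent variance terms under conditions on sequential entropy. We use a coupling instead, which preserves the constants and permits localization by the random quantity $\bar Pf$.

## 5. Main result

### 5.1 *Statement*

**Theorem 5.1.** *Under (A) and (B), for all $u>0$,*
$$\mathbb P\big[V>\sqrt{r^*}+u\sqrt{b/n}\big]\le3\Lambda e^{-u^2/2}.$$
*Hence, for all $\varepsilon>0$, with probability at least $1-e^{-\varepsilon}$,*
$$V\le t_\varepsilon:=\sqrt{r^*}+\sqrt{\frac{2b}n(\varepsilon+\log3\Lambda)}.$$

**Corollary 5.1.** *With the same probability, for all $f\in\mathcal F$ and all $\alpha>0$,*
$$Pf\le P_nf+t_\varepsilon\sqrt{P_nf}+t_\varepsilon^2\le(1+\alpha)P_nf+\Big(1+\frac1{4\alpha}\Big)t_\varepsilon^2 .$$

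The next result shows that Theorem 5.1 is sharp, even under Bousquet's stronger hypotheses.

**Theorem 5.2.** *There is a universal constant $K$ with the following property. Let $Kb/n\le r^*\le b/K$ and $1\le u\le(b/r^*)^{1/10}$. Then there are a law $P$ and a finite class of $\{0,b\}$-valued functions which satisfy (2.1) with $\phi(r)=\sqrt{rr^*}$ for all $r>0$, and for which*
$$\mathbb P\big[V>\sqrt{r^*}+u\sqrt{b/n}\big]\ge1-\exp\Big(-\frac\Lambda K\,e^{-u^2/2-Ku/\sqrt d}\Big).$$

If moreover $u\le\sqrt d$, so that the complexity term is the leading one, the worst-case tail is therefore $\min(1,\Lambda e^{-u^2/2})$ up to universal factors.

Let $t^*_\varepsilon$ be the least $t$ such that $\mathbb P[V>t]\le e^{-\varepsilon}$ for all laws and classes satisfying Bousquet's hypotheses with given $n$, $b$ and $r^*$. This is the best possible right-hand side in (4.1).

**Corollary 5.2.** *Let $\varepsilon\ge1$ and $u_\varepsilon=\sqrt{2(\varepsilon+\log\Lambda)}$. There is a universal $K$ such that, if $Kb/n\le r^*\le b/K$ and $u_\varepsilon\le(b/r^*)^{1/10}$, then*
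$$\Big|t^*_\varepsilon-\sqrt{r^*}-u_\varepsilon\sqrt{\frac bn}\Big|\le K\Big(\frac1{u_\varepsilon}+\frac1{\sqrt d}\Big)\sqrt{\frac bn}.$$

Finally we remove independence.

**Theorem 5.3.** *Let $r^*\ge b/n$. Assume (A) for every law in $\mathcal P$. Assume (B), with $\bar P$ in place of $P$, for every admissible scheme. Then for every admissible scheme and all $u\ge1$,*
$$\mathbb P\big[\bar V>\sqrt{r^*}+u\sqrt{b/n}\big]\le2u\Lambda e^{-u^2/2}.$$

### 5.2 *Discussion*

Suppose that $d\ge1$, and measure deviations in units of $\sqrt{b/n}$. The bound (4.1) exceeds $\sqrt d+\sqrt{2\varepsilon}$ by at least $e\Lambda/2$. Ours exceeds it by at most $\sqrt{2\log3\Lambda}$. Compared with (4.2), the order of magnitude is the same, as it must be. The gains are the exact constants, the exact order of the prefactor $\Lambda$, and the removal of boundedness and of the Poisson-type term.

The factor $\sqrt d$ in $\Lambda$ matters. Take $r^*=bn^{-\beta}$ with $0<\beta<1$, as in nonparametric problems, and fix $\varepsilon\ge1$. Corollary 5.2 gives
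$$t^*_\varepsilon-\sqrt{r^*}\sim\sqrt{(1-\beta)\,b\log n/n}.$$
So the natural conjecture $V\le\sqrt{r^*}+K\sqrt{b(\varepsilon+\log\log n)/n}$ is false for every $K$. The cost of letting $q\to1$ in (4.2) cannot be avoided.

The extra factor $u$ in Theorem 5.3 moves the quantile by only $O(u_\varepsilon^{-1}\log u_\varepsilon)$ units. In the range of Corollary 5.2, that theorem is thus also optimal up to $o(\sqrt{b/n})$ as $d\to\infty$.

Its hypothesis can be checked with Rademacher averages. Define the offset sequential average
$$\mathcal O(\eta)=\sup_z\mathbb E\sup_{f\in\mathcal F\cup\{0\}}\frac1n\sum_i(\sigma_i-\eta)f\big(z_i(\sigma_1,\dots,\sigma_{i-1})\big),$$
where the $z_i$ are arbitrary maps into $\mathcal X\times\mathcal Y$. Sequential symmetrization (Rakhlin and Sridharan (2017), Corollary 8 of the arXiv version) gives, for every scheme,
$$\mathbb E\sup_{f\in\mathcal F\cup\{0\}}\big[\bar Pf-P_nf-\eta(\bar Pf+P_nf)\big]\le2\mathcal O(\eta).$$
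Only functions with $P_nf\le\bar Pf\le r$ contribute to (B), so its left side is at most $2\eta r+2\mathcal O(\eta)$. Taking $\eta=\frac14\sqrt{r^*/r}$ shows that (B) holds for all schemes as soon as $\mathcal O(\eta)\le r^*/(16\eta)$ for $0<\eta\le1/4$.

### 5.3 *Sketch of the proof*

A Gaussian tail at height $u$ changes by a constant factor when the mean moves by $1/u$. For the upper bound we therefore use slices so thin that the expected supremum on each is at most $\sqrt d+1/u$ units. About $u\sqrt dL$ slices are needed, and by (3.1) each contributes about $e^{-u^2/2}/u$.

The lower bound must make all these slices count. At each level we combine a shattered set, which gives a deterministic deviation, with an interval, which gives a nearly Gaussian one. Independent intervals at all levels would violate (2.1). We let the interval slide as the level grows. It slides slowly enough to add only $O(1/u)$ to the expected supremum, and fast enough to make the large deviations at different levels nearly disjoint.

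The shattered sets are in the spirit of the examples of Bartlett and Mendelson (2006). The tail estimate is a finite version of the double-sum method of Pickands (1969).

## 6. Conclusion

For moderate deviations we have determined the best relative deviation bound that the complexity radius implies, and we have shown that it nearly persists under adaptive sampling. The optimality is in the worst case over classes with a given radius, and a particular class may do better. We do not know whether the factor $u$ in Theorem 5.3 is necessary.

## Appendix

### A. Probability inequalities

We use three published results.

**Theorem A.1.** (Pinelis (2016), Theorem 2.4 of the arXiv version, with one summand) *If $Y\ge0$ and $\mathbb EY^2\le v$, then for all real $t$,*
$$\mathbb E(\mathbb EY-Y-t)_+^2\le\mathbb E(\sqrt v\,G-t)_+^2.$$

**Theorem A.2.** (Cramér's theorem; a consequence of Feller (1943), Theorem 1) *There is a universal $c_0>0$ with the following property. Let $U_1,\dots,U_n$ be i.i.d. and centered, with variance $s^2>0$ and $|U_i|\le B$. If $x\ge1$ and $x^3B\le c_0s\sqrt n$, then*
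$$\tfrac12\mathbb P[G>x]\le\mathbb P\Big[\sum_iU_i>xs\sqrt n\Big]\le2\,\mathbb P[G>x].$$

The third is the inequality of Rosenthal (1970). If $|g|\le1$, $P(g^2)\le p$ and $np\ge1$, it gives $\mathbb E(Pg-P_ng)^6\le K(p/n)^3$. Hence, for $t>0$,
$$\mathbb E(Pg-P_ng-t)_+\le K(p/n)^3t^{-5}.\tag{A.1}$$

The next lemma is, in substance, the one-dimensional inequality of Samson (2007); see also Gozlan *et al.* (2017). We include a proof.

**Lemma A.1.** *Let $q$ be a probability density with respect to a probability $\mu$, bounded away from $0$ and $\infty$. Put $p(x,y)=(1-q(y)/q(x))_+$. Draw $x$ from $q\mu$ and, independently, $y$ from $\mu$. Let $x'=y$ with probability $p(x,y)$, and $x'=x$ otherwise. Then $x'$ has law $\mu$, and*
$$\frac12\iint p(x,y)^2q(x)\,d\mu(x)\,d\mu(y)\le\int q\log q\,d\mu .$$

*Proof.* The density of $x'$ at $y$ is
$$\int(q(x)-q(y))_+\,d\mu(x)+q(y)-\int(q(y)-q(x))_+\,d\mu(x)=1.$$
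Let $\psi(t)=\int\min(q,t)\,d\mu$, so that $\psi'(t)=\mu(q>t)$ almost everywhere. For $0<c<a$ we have $(a-c)^2/(2a)\le\int_c^a(1-c/t)\,dt$. By Fubini's theorem, the left side of the inequality is at most
$$\int_0^\infty\psi'(t)\Big(1-\frac{\psi(t)}t\Big)dt\le\int_0^\infty\psi'(t)\log\frac t{\psi(t)}\,dt.$$
Finally, $\int\psi'(t)\log t\,dt=\int q\log q\,d\mu-1$ and $\int\psi'\log\psi\,dt=\int_0^1\log z\,dz=-1$. □

### B. Proofs

**Proof of Theorem 3.1.** We use the martingale decomposition of Yurinskii (1974). Suppose first that $\mathcal H$ is finite. Let
$$Z_i=\max_{h\in\mathcal H}\Big(nPh-\sum_{j\ne i}h(T_j)\Big),$$
and let $h_i$ be the first maximizer in a fixed ordering. Neither depends on $T_i$, and $0\le Z_i-nZ\le h_i(T_i)$.

Write $\mathbb E_i$ for expectation given $T_1,\dots,T_i$, and put $U_i=\mathbb E_i[Z_i-nZ]$. Then $U_i\ge0$, and $\mathbb E_{i-1}U_i^2\le v$ by Jensen's inequality. Since $\mathbb E_iZ_i=\mathbb E_{i-1}Z_i$,
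$$n(Z-\mathbb EZ)=\sum_{i=1}^n(\mathbb E_{i-1}U_i-U_i).$$
Replace the summands, from the last to the first, by independent copies of $\sqrt v\,G$. At step $i$, apply Theorem A.1 conditionally on $T_1,\dots,T_{i-1}$ and on the Gaussian variables already introduced. No step decreases the expectation of $(\,\cdot-nt)_+^2$, which proves the claim.

For countable $\mathcal H$, use finite subclasses increasing to $\mathcal H$. Monotone convergence applies to $\mathbb EZ$, and Fatou's lemma to the left side. □

**Proof of Theorem 3.2.** We couple one coordinate at a time, following Marton (1996). The point is that the coupled process is again admissible.

*1. Change of measure.* Let $S$ be the exponent in the statement, so that $0\le S\le n\lambda b$. Let $\nu$ have density $e^S/\mathbb Ee^S$ with respect to the law of $\omega=(\omega_1,\dots,\omega_n)$. Its kernels are $q_i\mu_i$, where
$$q_i=\mathbb E[e^S\mid\omega_1,\dots,\omega_i]\big/\mathbb E[e^S\mid\omega_1,\dots,\omega_{i-1}].$$
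Since $\prod_iq_i=e^S/\mathbb Ee^S$,
$$\log\mathbb Ee^S=\mathbb E_\nu S-H,\qquad H=\sum_i\mathbb E_\nu\int q_i\log q_i\,d\mu_i .$$

*2. Coupling.* Draw $\omega$ from $\nu$. Given $\omega$, and independently for each $i$, produce $\omega_i'$ from $\omega_i$ by Lemma A.1 applied to $\mu_i$ and $q_i$. Call the acceptance probability $p_i$.

Given the pairs $(\omega_j,\omega_j')$ for $j<i$, the variable $\omega_i$ has law $q_i\mu_i$. So $\omega_i'$ has law $\mu_i(\cdot\mid\omega_1,\dots,\omega_{i-1})$. The pairs, with outputs $T_i'=T_i(\omega_i')$, therefore form an admissible scheme. It has the same $Q_i$, $\bar P$ and $\mathcal F(r)$, all of which are functions of $\omega$. Let $P_n'$ be its empirical measure.

*3. Comparison.* For $f\ge0$, the inequality $\lambda fp\le\lambda^2f^2/2+p^2/2$ gives
$$\lambda\,\mathbb E[f(T_i')\mid\omega]\le\lambda f(T_i)+\frac{\lambda^2}2Q_i(f^2)+\Gamma_i,\qquad\Gamma_i=\frac12\int p_i(\omega_i,y)^2\,d\mu_i(y).$$
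Summing over $i$ and taking the supremum over $\mathcal F(r)$, we obtain
$$S\le n\lambda\,\mathbb E\Big[\sup_{f\in\mathcal F(r)}(\bar Pf-P_n'f)\,\Big|\,\omega\Big]+\sum_i\Gamma_i .$$
By hypothesis, the first term has $\nu$-expectation at most $n\lambda m$. By Lemma A.1, the second has $\nu$-expectation at most $H$. Thus $\log\mathbb Ee^S\le n\lambda m$. □

In the remaining proofs we take $b=1$. The general case follows by dividing $f$ and $r^*$ by $b$.

**Proof of Theorem 5.1.** We may assume $u^2\ge2\log3$, since otherwise the bound exceeds $1$. Let $Z(r)$ be the supremum in (B). For $r^*\le r_1<r_2\le1$, let $V'$ be the supremum defining $V$, restricted to $r_1<Pf\le r_2$. The identity $s^{-1/2}=r_2^{-1/2}+\frac12\int_s^{r_2}r^{-3/2}dr$, used at $s=Pf$, gives
$$V'\le\frac{Z(r_2)}{\sqrt{r_2}}+\frac12\int_{r_1}^{r_2}\frac{Z(r)}{r^{3/2}}\,dr .$$
Hence $\mathbb EV'\le\sqrt{r^*}\big(1+\frac12\log(r_2/r_1)\big)$.

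Cut $(r^*,1]$ into $N=\lceil u\sqrt dL/2\rceil$ intervals of equal logarithmic length. On each of them, $\sqrt n\,\mathbb EV'\le\sqrt d+1/u$. Apply (3.1) with $v=1$ to the class consisting of $0$ and the functions $f/\sqrt{Pf}$ of the slice. Functions with $Pf\le r^*$ cannot violate the bound, so
$$\mathbb P[\sqrt n\,V>\sqrt d+u]\le\frac{4.01N}ue^{-u^2/2}\le\Big(\frac{4.01}u+2.01\sqrt dL\Big)e^{-u^2/2}\le3\Lambda e^{-u^2/2}.\qquad\square$$

**Proof of Corollary 5.1.** As in Lemma B.1 of Bousquet (2003), solve $Pf\le P_nf+t_\varepsilon\sqrt{Pf}$ for $Pf$. Then use $t\sqrt x\le\alpha x+t^2/(4\alpha)$. □

**Proof of Theorem 5.2.** Write $\rho=r^*$. A universal constant $\kappa$ is fixed in Step 2. We assume that $d$ and $1/\rho$ are large enough in terms of $\kappa$, as the statement allows.

*1. Construction.* Put
$$w=\min(u,\sqrt d),\qquad\delta=\frac1{w\sqrt d},\qquad J=\Big\lceil\frac{w^2}{240}\Big\rceil,\qquad M=\Big\lfloor\frac L{24J\delta}\Big\rfloor .$$
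Then $J\le w^2$, $J\delta\le1$ and $MJ\ge L/(48\delta)$. We use only indices $k$ belonging to one of the blocks
$$I_m=\{2mJ,\dots,2mJ+J-1\},\qquad m=0,\dots,M-1.$$
For these, define
$$r_k=\rho^{1/3}e^{k\delta},\qquad\theta=\frac{\sqrt d-\kappa/w}{\sqrt n},\qquad s_k=\theta\sqrt{r_k},\qquad a_k=r_k-s_k .$$
We have $\sqrt\rho/2\le\theta\le\sqrt\rho$. Both $s_k$ and $a_k$ increase with $k$, and
$$r_k\le\rho^{1/4},\qquad s_k/r_k\le\rho^{1/3},\qquad nr_k\ge\rho^{-2/3}.\tag{B.1}$$

Let $P$ be uniform on $[0,1]^M$, with coordinates $x_0,\dots,x_{M-1}$. Put $h_m=r_{2mJ}/(2J)$. For $k=2mJ+j\in I_m$, define the disjoint sets
$$A_k=\{jh_m\le x_m<jh_m+a_k\},\qquad D_k=\{\tfrac12\le x_m<\tfrac12+s_k(1+1/n)\}.$$
Cut $D_k$ into $n^2+n$ cells of probability $s_k/n^2$. Let $\mathcal F_k$ consist of the indicators of $A_k\cup B$, where $B$ is any union of exactly $n^2$ of these cells. Let $\mathcal F=\bigcup_k\mathcal F_k$.

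Every $f\in\mathcal F_k$ has $Pf=r_k$. Put $\xi_k=(P-P_n)(A_k)$ and $\zeta_k=(P_n-P)(A_k\cup D_k)$. The sample meets at most $n$ cells, so
$$\max_{f\in\mathcal F_k}(Pf-P_nf)=s_k+\xi_k,\qquad\max_{f\in\mathcal F_k}(P_nf-Pf)\le\zeta_k+\frac{s_k}n.\tag{B.2}$$

Let $k<l$ and $i=l-k$. If both indices lie in $I_m$, then $ih_m\le a_k$ and $r_k\le e\,r_{2mJ}$. Therefore
$$P(A_k\cap A_l)=a_k-ih_m\le r_k\Big(1-\frac i{6J}\Big).\tag{B.3}$$
In this case also $P(A_k\triangle A_l)=2ih_m+a_l-a_k$ and $a_l-a_k\le r_li\delta$, so
$$P(A_k\triangle A_l)\le2r_l\,i/J.\tag{B.4}$$
For indices in different blocks we have $i>J$, and (B.4) holds trivially.

*2. The class satisfies (2.1).* Fix an index $l$, and put $\tau=\sqrt{r_l/n}$ and $Z=\max_{Pf\le r_l}|Pf-P_nf|$. It suffices to show that
$$\mathbb EZ\le\sqrt{r_l\rho}=s_l+\kappa\tau/w.$$
We have $s_l\ge\tau\sqrt d/2$ and, for $i=l-k\ge1$,
$$s_l-s_k=s_l(1-e^{-i\delta/2})\ge\frac{s_l}3\min(1,i\delta).$$
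This is at least $\tau i/(6w)$ when $i\le1/\delta$, and at least $s_l/3$ otherwise. Also $s_l-s_k/n\ge s_l/3$ for all $k\le l$. So (B.2) gives
$$
\begin{aligned}
Z\le s_l+\xi_l&+\sum_{k:\,1\le l-k\le1/\delta}\Big(\xi_k-\xi_l-\frac{\tau(l-k)}{6w}\Big)_+\\
&+\Big(-\xi_l-\frac{s_l}6\Big)_++\sum_{k\le l}\Big[\Big(\xi_k-\frac{s_l}6\Big)_++\Big(\zeta_k-\frac{s_l}6\Big)_+\Big].
\end{aligned}
$$

For the first sum, (B.4) lets us use (A.1) with $p=2r_li/J$. Here $np\ge1$, by (B.1) and $J\le\rho^{-1/5}$, and $p/n\le480\tau^2i/w^2$. The expectation of this sum is at most
$$K\sum_{i\ge1}\Big(\frac{\tau^2i}{w^2}\Big)^3\Big(\frac w{\tau i}\Big)^5=\frac{K\tau}w\sum_{i\ge1}\frac1{i^2}.$$

For the second line, use (A.1) with $p=2r_k$. Since $\sum_{k\le l}(r_k/n)^3\le2\tau^6/\delta$, its expectation is at most a universal multiple of
$$\frac{\tau^6}{\delta(\tau\sqrt d)^5}=\frac{\tau w}{d^2}\le\frac\tau w .$$

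As $\mathbb E\xi_l=0$, we obtain $\mathbb EZ\le s_l+K\tau/w$, with $K$ independent of $\kappa$. We take $\kappa$ to be this constant.

*3. Large deviations within a block.* Put
$$\eta_k=\xi_k\sqrt{n/r_k},\qquad v=u+\kappa/w,\qquad\gamma=e^{-v^2/2}/v .$$
By (B.2), $\sqrt n\,V>\sqrt d+u$ as soon as some $\eta_k$ exceeds $v$.

By (B.1), the variance $a_k(1-a_k)/r_k$ of $\eta_k$ lies in $[1-2\rho^{1/4},1]$. For $k<l$ in one block and $i=l-k$, (B.1) and (B.3) give
$$1\le\operatorname{Var}(\eta_k+\eta_l)\le2+\frac{2P(A_k\cap A_l)}{\sqrt{r_kr_l}}\le4\Big(1-\frac i{12J}\Big).$$

We apply Theorem A.2 to the events $\{\eta_k>v\}$ and $\{\eta_k+\eta_l>2v\}$. In both cases the standardized threshold $x$ lies in $[v,2v]$. The condition of that theorem holds because
$$\frac{x^3B}{s\sqrt n}\le\frac{16v^3}{\sqrt{nr_k}}\le16(1+\kappa)^3\rho^{1/30}\le c_0 .$$
For the first event, $x^2-v^2\le4v^2\rho^{1/4}\le4(1+\kappa)^2\rho^{1/20}\le1$. For the second, $x^2\ge v^2(1+i/(12J))$. A block contains a pair only if $J\ge2$, and then $J\le w^2/120\le v^2/120$. So in the second case $x^2\ge v^2+10i$.

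For $x\ge1$, the quantity $\sqrt{2\pi}\,x\,e^{x^2/2}\,\mathbb P[G>x]$ lies in $[1/2,1]$. It follows that
$$\mathbb P[\eta_k>v]\ge\frac\gamma{40},\qquad\mathbb P[\eta_k>v,\ \eta_l>v]\le\gamma e^{-5i}.$$
By Bonferroni's inequality,
$$\mathbb P\Big[\max_{k\in I_m}\eta_k>v\Big]\ge J\gamma\Big(\frac1{40}-\frac1{e^5-1}\Big)\ge\frac{J\gamma}{80}.$$

*4. Combining the blocks.* Different blocks use different coordinates, so these $M$ events are independent. Hence
$$\mathbb P[\sqrt n\,V>\sqrt d+u]\ge1-e^{-MJ\gamma/80},\qquad MJ\gamma\ge\frac{\sqrt dL}{48}\cdot\frac wv\,e^{-v^2/2}.$$
Since $u/w\le1+u/\sqrt d$ and $v\le(1+\kappa)u$,
$$\frac wv\ge\frac{e^{-u/\sqrt d}}{1+\kappa},\qquad\frac{v^2}2\le\frac{u^2}2+\kappa\Big(1+\frac u{\sqrt d}\Big)+\frac{\kappa^2}2 .$$
Together with $\sqrt dL\ge\Lambda/2$, this proves the theorem. □

**Proof of Corollary 5.2.** The upper bound follows from Theorem 5.1, because $\sqrt{u_\varepsilon^2+2\log3}\le u_\varepsilon+(\log3)/u_\varepsilon$.

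For the lower bound, let $K_1\ge1$ be the constant of Theorem 5.2. Put $K_2=2K_1+2\log(2K_1)$, $\Delta=K_2(1/u_\varepsilon+1/\sqrt d)$ and $u=u_\varepsilon-\Delta$. If $K$ is large, then so are $d$ and $u_\varepsilon\ge\sqrt{\log d}$. Thus $u\ge1$ and $u^2\le u_\varepsilon^2-u_\varepsilon\Delta$. Consequently
$$K_1^{-1}\Lambda e^{-u^2/2-K_1u/\sqrt d}\ge2e^{-\varepsilon}.$$
Since $1-\exp(-2e^{-\varepsilon})>e^{-\varepsilon}$ for $\varepsilon\ge1$, Theorem 5.2 gives $\sqrt n\,t_\varepsilon^*\ge\sqrt d+u$. □

**Proof of Theorem 5.3.** Cut $(r^*,1]$ into $N=\lceil u\sqrt dL\rceil\le u\Lambda$ intervals of equal logarithmic length. Consider one of them, with right endpoint $r$. Let $S$ be the exponent in Theorem 3.2 with $\lambda=u/\sqrt{nr}$. Taking $m=\sqrt{rr^*}$ there gives $\mathbb Ee^{S-u\sqrt d}\le1$.

Suppose that some $f$ with $\bar Pf$ in this interval satisfies $\bar Pf-P_nf>(\sqrt d+u)\sqrt{\bar Pf/n}$. Put $y=\sqrt{\bar Pf/r}$, so that $0\le1-y\le1/(2u\sqrt d)$. Since $\bar P(f^2)\le\bar Pf$ and $d\ge1$,
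$$
\begin{aligned}
S-u\sqrt d&\ge uy(\sqrt d+u)-\frac{u^2y^2}2-u\sqrt d\\
&=\frac{u^2}2-u\sqrt d\,(1-y)-\frac{u^2(1-y)^2}2\ \ge\ \frac{u^2}2-\frac58 .
\end{aligned}
$$
By Markov's inequality, this has probability at most $e^{5/8}e^{-u^2/2}\le2e^{-u^2/2}$. Functions with $\bar Pf\le r^*$ cannot violate the bound. Summing over the $N$ intervals completes the proof. □
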